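# How soon can one decide the type of the mean?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study rules which decide, with a.s. finitely many mistakes, whether the mean of an i.i.d. sequence lies in a set $A$, when the means in $A$ must be recognized by prescribed sample sizes. For real laws of finite positive variance, and error probabilities tending to zero uniformly over bounded variances, an explicit series test characterizes the families of laws with means outside $A$ that can still be classified correctly. When the error probabilities are also prescribed (at most $\frac12$, and subexponential in the sample size), we find the smallest exceptional set up to Lebesgue measure zero, for laws on $[0,1]$ and for laws on $\mathbb R^d$ with a bounded $p$th central moment, $1<p\le2$. For rational means of laws on $[0,1]$, a Duffin–Schaeffer series gives the exact relation between sample size and Hausdorff measure of the exceptional set. This sharpens a theorem of Kulkarni and Zeitouni.

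**Keywords:** Hypothesis testing, exceptional set, integral test, Marcinkiewicz integral, Diophantine approximation.

## 1. Introduction

Let $x_1,x_2,\ldots$ be i.i.d. with an unknown law $\mu$ of mean $\bar\mu$, and let $A$ be a known set. A *rule* announces at time $n$ a Borel function $\psi_n\in\{0,1\}$ of $x_1,\ldots,x_n$, the value 1 standing for "$\bar\mu\in A$". One would like it to make a.s. finitely many mistakes. A point $\theta\notin A$ is *exceptional* if, under some admissible law with mean $\theta$, the rule makes infinitely many mistakes with positive probability.

For countable $A$, Cover (1973) found a rule that succeeds on $A$ and whose exceptional set is Lebesgue null. Kulkarni and Zeitouni (1991, Theorem 1) obtained the same conclusion for laws on $[0,1]$ whenever there are sets $A_m\uparrow A$ and numbers $\varepsilon(m)\to0$ such that the blowup of radius $2\sqrt{2\varepsilon(m)}$ adds measure less than $m^{-2}$ to $A_m$. The qualitative question was then settled by Dembo and Peres (1994): under a moment of order $p>1$, two sets of means can be told apart if and only if they lie in disjoint $F_\sigma$ sets. More general hypotheses are treated by Kulkarni and Zeitouni (1995) and Wu and Santhanam (2024). For the rationals, Koplowitz, Steif and Nerman (1995) showed that the exceptional set is comeagre. Leshem (2027) characterized the sets on which a rule can oscillate while succeeding elsewhere, and realized every Hausdorff dimension in $[0,1]$.

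These criteria leave the rule free to take as long as it needs. In this note the sample sizes are fixed in advance, and we determine which laws must then be given up. Let $\mathcal P$ be a class of laws on $\mathbb R$ with finite variance, such that $\nu\in\mathcal P$ whenever $\mu\in\mathcal P$ and $\frac12\le d\nu/d\mu\le\frac32$. Examples are all laws of finite variance, all laws on $[0,1]$, and the Bernoulli laws.

**Definition.** A *schedule* is a sequence of nonempty sets $A_1\subset A_2\subset\cdots$ with union $A$. A rule is *punctual* if, for every $v<\infty$,
$$e_n(v)\triangleq\sup\{P_\nu(\psi_k=0\text{ for some }k\ge n):\ \nu\in\mathcal P,\ \bar\nu\in A_n,\ \operatorname{Var}\nu\le v\}\longrightarrow0,$$
where $\sup\emptyset=0$.

Thus $A_n$ consists of the means which are due by time $n$. A punctual rule makes a.s. finitely many mistakes when $\bar\mu\in A$. The rule of Kulkarni and Zeitouni is punctual, their $m$th set being due at the end of their $m$th parsing.

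In Section 2 we prove, for an arbitrary schedule, a necessary and sufficient condition for a family of nondegenerate laws with means outside $A$ to be classified correctly by some punctual rule. The condition resembles the integral tests for partial sums (Feller, 1946), but its divergence half applies to every punctual rule. The closest lower bounds known to us are the iterated logarithm bounds on expected sample sizes of Farrell (1964) and Agrawal, Ram and Ramdas (2025). In Section 3 the error probabilities are prescribed too, and the summability assumption of Kulkarni and Zeitouni is replaced by a condition that is necessary and sufficient for the given sample sizes. Section 4 treats Cover's problem.

## 2. The decision rule and proof of the series test

Let $\bar x_n$ be the empirical mean of $x_1,\ldots,x_n$, and call $\{n:2^j\le n<2^{j+1}\}$ the $j$th block. The rule depends on a positive sequence $c=(c_j)_{j\ge0}$ tending to infinity. A time $n$ in the $j$th block is an *alarm* if
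$$\sqrt n\,\operatorname{dist}(\bar x_n,A_n)\le\sqrt{c_j}.$$
Let $\tau(n)$ be the last alarm not later than $n$, with $\tau(n)=1$ if there is none. Put
$$\psi^c_n=1\quad\text{if and only if}\quad\operatorname{dist}(\bar x_n,A_{\tau(n)})\le n^{-1/3}.$$

For a nondegenerate $\mu\in\mathcal P$, define
$$\sigma_j^2\triangleq E_\mu\min\{(x_1-\bar\mu)^2,2^j\},\qquad
\kappa_j\triangleq\frac1{\sigma_j}\min_{2^j\le n<2^{j+1}}\sqrt n\,\operatorname{dist}(\bar\mu,A_n),$$
$$\Sigma(\mu,c)\triangleq\sum_{j\ge0}\exp\left(c_j\kappa_j-\tfrac12\kappa_j^2\right).\tag{2.1}$$
For a law on $[0,1]$, $\sigma_j^2$ is simply the variance.

**Theorem 1.** *Fix a schedule.*

(a) *For every positive sequence $c_j\to\infty$, the rule $\psi^c$ is punctual.*

(b) *If $\mu\in\mathcal P$ is nondegenerate and $\Sigma(\mu,c)<\infty$, then $P_\mu$-a.s. $\psi^c_n=0$ for all large $n$.*

(c) *For every punctual rule $\psi$ there is a positive sequence $c_j\to\infty$ such that, for every nondegenerate $\mu\in\mathcal P$ with $\Sigma(\mu,c)=\infty$, $P_\mu$-a.s. $\psi_n=1$ for infinitely many $n$.*

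*Hence a family of nondegenerate laws in $\mathcal P$ with means outside $A$ admits a punctual rule making a.s. finitely many mistakes under each of them if and only if, for some positive $c_j\to\infty$, the series (2.1) converges throughout the family.*

The proof needs some notation and two classical inequalities. Given $\mu$, write $\theta=\bar\mu$, $\xi_i=x_i-\theta$, $\xi=\xi_1$ and $\sigma^2=E\xi^2$. Unmarked expectations are under $\mu$. Constants $C$ may depend on $\mu$ but not on $j$. Let $[y]_R=\max\{-R,\min\{y,R\}\}$ and
$$\beta_j\triangleq2^{-j/2}E\big|[\xi]_{2^{j/2}}\big|^3=E\min\{2^{-j/2}|\xi|^3,2^j\}.$$
Then
$$\sum_j\beta_j\le6\sigma^2,\qquad 2^jP_\mu(|\xi|>2^{j/2})\le\beta_j,\qquad\beta_j\ge2^{-j/2}\beta_0>0.\tag{2.2}$$
The first bound follows by summing separately over $2^j\le\xi^2$ and $2^j>\xi^2$.

Let $Z_n$ be the partial sums of centered i.i.d. variables with variance $s^2>0$ and third absolute moment $m_3$. The Lévy–Kolmogorov inequality and Nagaev's nonuniform Berry–Esseen bound (see Petrov, 1995, Chapters 2 and 5) state that
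$$P\Big(\max_{n\le N}|Z_n|\ge t\Big)\le2P\big(|Z_N|\ge t-s\sqrt{2N}\big),\tag{2.3}$$
$$\big|P(Z_N\le us\sqrt N)-\Phi(u)\big|\le\frac{C_0m_3}{s^3\sqrt N\,(1+|u|^3)},\tag{2.4}$$
where $\Phi$ is the standard normal distribution function and $C_0$ is absolute.

**Proof of Theorem 1.** (a) Let $\bar\nu\in A_n$ and $\operatorname{Var}\nu\le v$, with $n$ in the $j$th block. By Chebyshev's inequality, $n$ is an alarm except with probability $v/c_j$. By Kolmogorov's inequality,
$$P_\nu\big(|\bar x_k-\bar\nu|>k^{-1/3}\text{ for some }k\ge n\big)\le\sum_{i\ge0}\frac{2^{i+1}nv}{(2^in)^{4/3}}\le10vn^{-1/3}.$$
Outside these two events, every $k\ge n$ has $\bar\nu\in A_{\tau(k)}$ and $\psi^c_k=1$. Hence $e_n(v)\le v/c_j+10vn^{-1/3}\to0$.

(b) The terms of (2.1) tend to zero, so $\kappa_j>2c_j$ for large $j$. We bound the probability of an alarm in the $j$th block. Put $y_i=[\xi_i]_{2^{j/2}}$, $Z_n=\sum_{i\le n}(y_i-Ey_i)$ and $s_j^2=\operatorname{Var}y_1$. Then $s_j\le\sigma_j$, both tend to $\sigma$, and $|Ey_1|\le\sigma^22^{-j/2}$.

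Except with probability $2\beta_j$, we have $y_i=\xi_i$ for all $i<2^{j+1}$. In that case an alarm at a time $n$ of the block implies
$$|Z_n|\ge\sqrt n\,\big(\sigma_j\kappa_j-\sqrt{c_j}-\sqrt2\sigma^2\big).$$
Cut $[2^j,2^{j+1})$ into $M=\lceil\kappa_j\rceil$ equal intervals. If $N$ is the largest integer in the interval containing $n$, then $\sqrt n\ge(1-1/M)\sqrt N$. So, for large $j$, the alarm implies
$$|Z_n|\ge\sqrt N\big(\sigma_j(\kappa_j-1)-\sqrt{c_j}-\sqrt2\sigma^2\big)\ge s_j\sqrt N\,(u+\sqrt2),$$
where $u=\kappa_j-c_j/2\ge3\kappa_j/4$. Applying (2.3) and (2.4) to each interval gives
$$P_\mu(\text{alarm in block }j)\le2\beta_j+C\kappa_j\big(e^{-u^2/2}+\beta_ju^{-3}\big)\le C\beta_j+Ce^{c_j\kappa_j-\kappa_j^2/2}.$$
This is summable, so a.s. $\tau(n)$ is eventually equal to a finite $\tau$. Since $\kappa_j>0$ for large $j$ and the sets $A_n$ increase, $\operatorname{dist}(\theta,A_\tau)>0$. The strong law now gives $\psi^c_n=0$ eventually.

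(c) Choose $v_j\to\infty$ so slowly that
$$\varepsilon_j\triangleq\max_{2^j\le n<2^{j+1}}e_n(v_j)\to0.$$
Then choose $c_j\to\infty$ with $0<c_j\le j+1$ and $\varepsilon_j\exp(c_j^3)\to0$. This choice does not involve $\mu$. Fix a nondegenerate $\mu\in\mathcal P$ with $\Sigma(\mu,c)=\infty$. We define an infinite set $J$ of indices according to two cases.

*Case 1: $\kappa_j\le8c_j$ for infinitely many $j$.* Let $J$ consist of these $j$.

*Case 2: $\kappa_j>8c_j$ for all large $j$.* Let $J=\{j:\beta_j\le e^{-\kappa_j^2/4}\}$. For large $j\notin J$, the $j$th term of (2.1) is at most $e^{-\kappa_j^2/4}<\beta_j$. By (2.2), the series therefore diverges over $J$, and $\kappa_j^2=O(j)$ on $J$.

From now on $j\in J$ is large and limits are taken along $J$. In both cases $\kappa_j=O(j)$.

*A nearby law whose mean is due.* Let $n_j$ attain the minimum defining $\kappa_j$, and choose $a_j\in A_{n_j}$ such that
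$$k_j\triangleq\sqrt{n_j}\,|a_j-\theta|/\sigma_j\in[\kappa_j,\kappa_j+1].$$
Put
$$R_j=\frac{2^{j/2}}{(k_j+c_j)^2},\qquad g=[\xi]_{R_j},\qquad h=\frac{a_j-\theta}{E(\xi g)}\,(g-Eg),$$
regarding $g$ and $h$ as functions of one observation. As $R_j\to\infty$, the quantities $E(\xi g)$, $Eg^2$ and $\operatorname{Var}g$ tend to $\sigma^2$. Hence
$$\sup|h|\le Ck_j2^{-j/2}R_j\le C/c_j\le\tfrac12.$$
The law $d\nu_j=(1+h)\,d\mu$ thus belongs to $\mathcal P$. It has mean $a_j$ and variance at most $3\sigma^2/2\le v_j$, so $P_{\nu_j}(\psi_{n_j}=0)\le\varepsilon_j$. Define $z_j\ge0$ by
$$z_j^2\triangleq n_jEh^2=k_j^2\,\frac{\sigma_j^2\operatorname{Var}g}{(E\xi g)^2}=(1+o(1))k_j^2.\tag{2.5}$$

For $m\le n_j$, let $Q_{j,m}=\mu^{\otimes m}\otimes\nu_j^{\otimes(n_j-m)}$. We have
$$E_{\nu_j}(d\mu/d\nu_j)^2=E\frac1{1+h}=1+E\frac{h^2}{1+h}\le1+2Eh^2.$$
The Cauchy–Schwarz inequality therefore gives
$$Q_{j,m}(\psi_{n_j}=0)^2\le\varepsilon_j\exp(2z_j^2m/n_j).\tag{2.6}$$
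In Case 1 take $m=n_j$. Then $P_\mu(\psi_{n_j}=0)^2\le\varepsilon_j\exp(Cc_j^2)\to0$, which proves (c). For the rest of the proof assume Case 2.

*The likelihood ratio.* Now $\kappa_j\to\infty$, and $\beta_j$ times any fixed power of $\kappa_j$ tends to zero. We have $E(\xi g)\ge Eg^2\ge\operatorname{Var}g$, and
$$0\le\sigma_j^2-Eg^2\le R_j^{-1}E\big|[\xi]_{2^{j/2}}\big|^3=(k_j+c_j)^2\beta_j.$$
Thus $z_j^2\le k_j^2\sigma_j^2/Eg^2=k_j^2+o(1)$. Using also $E|g|^3\le2^{j/2}\beta_j$, we get
$$z_j\le\kappa_j+2,\qquad z_j/\kappa_j\to1,\qquad n_jE|h|^3\le C\kappa_j^3\beta_j\to0.\tag{2.7}$$

Let $\ell_j=\lceil\kappa_j\rceil\le j$, $m_j=2^{j-\ell_j}$ and $Q_j=Q_{j,m_j}$. Since $z_j^2m_j/n_j\to0$, (2.6) gives $Q_j(\psi_{n_j}=0)\le2\sqrt{\varepsilon_j}$. The density of $Q_j$ with respect to $\mu^{\otimes n_j}$ is
$$L_j=\prod_{m_j<i\le n_j}(1+h(x_i)).$$
By Taylor's formula, $\log(1+h)$ has, under $\nu_j$, mean $\frac12Eh^2+O(E|h|^3)$, variance $Eh^2+O(E|h|^3)$ and third absolute central moment $O(E|h|^3)$. So, under $Q_j$, $\log L_j$ has mean $z_j^2/2+o(1)$ and variance $z_j^2+o(1)$, and the error (2.4) in its normal approximation is at most $C\beta_j$.

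Set $H_j=\exp(\kappa_j^2/2-2c_j\kappa_j)$. By (2.7), $\log H_j$ is at least the mean of $\log L_j$ minus $3c_j$ standard deviations. As $\beta_j\le e^{-16c_j^2}$,
$$w_j\triangleq Q_j(L_j\le H_j)\ge\Phi(-3c_j)-C\beta_j\ge e^{-5c_j^2}.$$
By the choice of $c$, $\eta_j\triangleq Q_j(\psi_{n_j}=0)/w_j\to0$. Define
$$U_j=H_j^{-1}L_j\mathbf 1\{L_j\le H_j\}\in[0,1],\qquad\pi_j=EU_j=w_j/H_j.$$
Changing measure,
$$E\big(U_j\mathbf 1\{\psi_{n_j}=1\}\big)\ge(1-\eta_j)\pi_j.\tag{2.8}$$
Since $5c_j^2\le\frac58c_j\kappa_j$, we also have $\pi_j\ge(\ell_j+1)^3\exp(c_j\kappa_j-\kappa_j^2/2)$ for large $j$. Hence, for every large $j_0$,
$$\sum_{j\in J,\ j\ge j_0}\pi_j(\ell_j+1)^{-3}=\infty.\tag{2.9}$$

*Independent windows.* Fix a large $j_0$ and any $B>0$. Divide the indices $j\in J$, $j\ge j_0$, into classes according to the value $\ell$ of $\ell_j$ and the residue of $j$ modulo $\ell+1$. Each class is finite, because $\ell_j\to\infty$. If the sum of $\pi_j$ over each class were at most $B$, the series (2.9) would be at most $B\sum_\ell(\ell+1)^{-2}$. So some class $I$ has $\Pi\triangleq\sum_{j\in I}\pi_j>B$.

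If $j<j'$ lie in $I$, then $m_{j'}\ge2^{j+1}>n_j$. The variables $U_j$, $j\in I$, thus depend on disjoint sets of observations and are independent. We finish with a second moment argument of the kind used by Chung and Erdős (1952). The sum $V=\sum_{j\in I}U_j$ satisfies $EV^2\le\Pi^2+\Pi$. Let $D$ be the event that $\psi_n=1$ for some $n\ge2^{j_0}$, and let $\eta=\sup\{\eta_j:j\in J,\ j\ge j_0\}<1$. By (2.8), $E(V\mathbf 1_D)\ge(1-\eta)\Pi$, and therefore
$$P_\mu(D)\ge\frac{(1-\eta)^2\Pi^2}{\Pi^2+\Pi}\ge(1-\eta)^2\frac B{B+1}.$$
Let $B\to\infty$ and then $j_0\to\infty$. □

**Remarks.** (1) The rules $\psi^c$, which use only empirical means, form a complete class. For every punctual $\psi$, some $\psi^c$ is a.s. eventually correct under each nondegenerate $\mu\in\mathcal P$ under which $\psi$ is eventually correct with positive probability.

(2) A single nondegenerate law with mean outside $A$ can be classified correctly by a punctual rule if and only if $\sum_j\exp(b\kappa_j-\kappa_j^2/2)<\infty$ for every constant $b$. Indeed, in that case one may let $c_j$ increase slowly enough to keep (2.1) finite. The condition holds if $\kappa_j-\sqrt{2\log j}\to\infty$, and fails if this difference is bounded above. The series thus distinguishes schedules that have the same iterated logarithm constant.

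(3) For real laws of finite variance, Theorem 1 contains the sufficiency half of the Dembo–Peres criterion. Let $A\subset\bigcup F_m$ and $A'\subset\bigcup F'_m$, where the two unions are disjoint increasing unions of compact sets. Take $A_n=A\cap F_{m(n)}$, with $m(n)\to\infty$ so slowly that $\operatorname{dist}(F_{m(n)},F'_{m(n)})\ge n^{-1/4}$ eventually, and take $c_j=j+1$. For a mean in $A'$ we then have $\kappa_j\ge2^{j/4}/\sigma$ eventually, and a point mass gives only finitely many alarms.

In the setting of Kulkarni and Zeitouni, the theorem describes exactly which sets of interior points can be kept out of the exceptional set.

**Corollary 1.** *Let $\mathcal P$ be the class of all laws on $[0,1]$, and let $G\subset(0,1)\setminus A$. There is a punctual rule with no exceptional point in $G$ if and only if, for some positive $c_j\to\infty$, the series (2.1) converges for every Bernoulli law with mean in $G$.*

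**Proof.** Necessity is Theorem 1(c). Conversely, let $\theta\in G$. The Bernoulli law has the largest variance among laws on $[0,1]$ with mean $\theta$, hence the smallest $\kappa_j$, and its $\kappa_j$ exceeds $2c_j$ eventually. Since $c_j\kappa-\kappa^2/2$ decreases for $\kappa\ge c_j$, Theorem 1(b) applies to every nondegenerate law with mean $\theta$. For the point mass, eventually $\sqrt n\operatorname{dist}(\theta,A_n)\ge2c_j\sqrt{\theta(1-\theta)}>\sqrt{c_j}$ on the $j$th block. The alarms therefore stop, and $\psi^c_n=0$ eventually. □

## 3. The decision rule for prescribed error probabilities

We work in either of the following models.

(I) All laws on $X=[0,1]$. Here $d=1$ and $\gamma=\frac12$.

(II) All laws on $X=\mathbb R^d$ with $E|x_1-\bar\mu|^p\le1$, for a fixed $1<p\le2$. Here $\gamma=1-1/p$.

Let $A=\bigcup_{m\ge1}S_m$, where the $S_m\subset X$ are arbitrary nonempty sets. We are given integers $n_m\ge1$ and levels $0<\delta_m\le\frac12$, and we require, for every $m$ and every law in the model,
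$$P_\mu(\psi_n=0\text{ for some }n\ge n_m)\le\delta_m\qquad\text{if }\bar\mu\in S_m.\tag{3.1}$$
Put $\lambda_m=\log(1/\delta_m)$ and $r_m=(\lambda_m/n_m)^\gamma$. We assume that $r_m\to0$, which forces $n_m\to\infty$. Let
$$W\triangleq\bigcup_m\overline{S_m}\ \cup\ \{\theta\in X:\operatorname{dist}(\theta,S_m)<r_m\text{ for infinitely many }m\}.$$

The rule uses estimators $Y_{j,k}$, $1\le k\le2^{j-3}$, based on $x_1,\ldots,x_{2^j}$, for which
$$P_\mu\big(|Y_{j,k}-\bar\mu|>K(k2^{-j})^\gamma\big)\le e^{-k}\tag{3.2}$$
with $K$ depending only on the model. In model (I), take $Y_{j,k}=\bar x_{2^j}$. Hoeffding's inequality gives (3.2) with $K=1$.

In model (II), take the coordinatewise median of the means of $8k$ disjoint groups of size $N=\lfloor2^j/8k\rfloor$ (cf. Bubeck, Cesa-Bianchi and Lugosi, 2013). By von Bahr and Esseen (1965), each coordinate of a group mean has $p$th absolute central moment at most $2N^{1-p}$. So a group mean is within $(8d)^{1/p}N^{-\gamma}$ of $\bar\mu$ in every coordinate with probability at least $\frac34$. By Hoeffding's inequality this holds for more than half of the groups, except with probability $e^{-k}$. This proves (3.2).

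For $j\ge j_m\triangleq\lfloor\log_2n_m\rfloor$, let $k_{m,j}=\lceil\lambda_m\rceil+1+j-j_m$. Say that $m$ *passes* at stage $j$ if $j\ge j_m$ and
$$\operatorname{dist}(Y_{j,k},S_m)\le K(k2^{-j})^\gamma\quad\text{for all }k\text{ with }k_{m,j}\le k\le2^{j-3}.$$
Throughout the $j$th block, announce 1 if and only if some $m$ passes at stage $j$. The use of all confidence levels at once, and the two-point laws in part (c) below, are familiar from mean estimation (Devroye, Lerasle, Lugosi and Oliveira, 2016).

**Theorem 2.** *In model* (I) *or* (II)*, suppose that $0<\delta_m\le\frac12$ and $r_m\to0$.*

(a) *The rule above satisfies (3.1), and makes a.s. finitely many mistakes whenever $\bar\mu\in A$.*

(b) *Up to a Lebesgue null set, its exceptional set is contained in $W\setminus A$.*

(c) *Up to a Lebesgue null set, the exceptional set of every rule satisfying (3.1) contains $W\setminus A$.*

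*In particular, (3.1) is compatible with a null exceptional set if and only if $W\setminus A$ is null.*

We use the following form of Marcinkiewicz's theorem on the distance function (cf. Stein, 1970, Chapter I). The distance to the empty set is $\infty$.

**Lemma 1.** *Let $E_j\subset\mathbb R^d$, $0<\alpha<1$ and $u_j(\theta)=\alpha^{-j}\operatorname{dist}(\theta,E_j)$. For almost every $\theta$ with $\liminf_ju_j(\theta)>0$,*
$$\sum_j\min\{1,u_j(\theta)^{-d-1}\}<\infty.\tag{3.3}$$

**Proof.** It suffices to consider, for each integer $i\ge1$, the compact set
$$F=\{\theta:|\theta|\le i,\ u_j(\theta)\ge2/i\text{ for all }j\ge i\},$$
which we may assume nonempty. Put $h_j=\alpha^j/i$ and $\Delta(y)=\operatorname{dist}(y,F)$. Let $\theta\in F$ and $j\ge i$, with $E_j\ne\emptyset$, and let $b\in\overline{E_j}$ be nearest to $\theta$. Every $y$ in the ball of radius $h_j$ about $b$ satisfies $\Delta(y)\ge h_j$ and $|y-\theta|\le2|b-\theta|$. With constants depending on $d,\alpha,i$, it follows that
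$$\sum_{j\ge i}u_j(\theta)^{-d-1}\le C\sum_{j\ge i}\int_{\{\Delta\ge h_j\}}\frac{h_j\,dy}{|y-\theta|^{d+1}}\le C\int_{F^c}\frac{\min\{\Delta(y),1\}}{|y-\theta|^{d+1}}\,dy.$$
The contribution of $|y|>i+1$ is finite. The remaining contribution is integrable over $\theta\in F$, because $\int_F|y-\theta|^{-d-1}d\theta\le C/\Delta(y)$. It is therefore finite almost everywhere on $F$. □

Let
$$\Lambda(\theta)\triangleq\liminf_{m\to\infty}\operatorname{dist}(\theta,S_m)/r_m.$$
Apply Lemma 1 with $\alpha=\frac12$, taking for $E_j$ the union of the finitely many $S_m$ with $2^{-j-1}<r_m\le2^{-j}$. Then $\Lambda$ and $\liminf u_j$ agree within a factor of 2, and (3.3) forces $u_j\to\infty$. We obtain a version of a lemma of Cassels (1950):
$$\Lambda(\theta)\in\{0,\infty\}\quad\text{for almost every }\theta.\tag{3.4}$$

**Proof of Theorem 2.** Let $G_j(l)$ be the event that $|Y_{j,k}-\bar\mu|\le K(k2^{-j})^\gamma$ for all $l\le k\le2^{j-3}$. For $l\ge1$, (3.2) shows that its complement has probability at most $e^{-l}/(1-e^{-1})$.

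(a) If $\bar\mu\in S_m$ and $j\ge j_m$, then $m$ passes on $G_j(k_{m,j})$. Moreover,
$$\sum_{j\ge j_m}P_\mu\big(G_j(k_{m,j})^c\big)\le\frac{e^{-1}\delta_m}{(1-e^{-1})^2}<\delta_m.\tag{3.5}$$
This gives (3.1), and the Borel–Cantelli lemma gives the second claim.

(b) Put $\rho_{m,j}=(k_{m,j}2^{-j})^\gamma$. For fixed $m$ this decreases to zero as $j$ increases from $j_m$. Since $\lceil\lambda_m\rceil+1\le4\lambda_m$ and $2^{-j_m}\le2/n_m$, we have $2^{-j\gamma}\le\rho_{m,j}\le3r_m$. Treating finitely many $m$ separately, we get
$$\max_{m:\,j_m\le j}\rho_{m,j}\to0.\tag{3.6}$$
By (3.4), almost every $\theta\in X\setminus W$ satisfies
$$\theta\notin\bigcup_m\overline{S_m},\qquad\Lambda(\theta)=\infty.\tag{3.7}$$
For such $\theta$, the same reasoning gives
$$\min_{m:\,j_m\le j}\operatorname{dist}(\theta,S_m)/\rho_{m,j}\to\infty.\tag{3.8}$$
In particular $u_j\triangleq2^{j\gamma}\min_{m:\,j_m\le j}\operatorname{dist}(\theta,S_m)\to\infty$. By Lemma 1 with $\alpha=2^{-\gamma}$, almost every such $\theta$ also satisfies
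$$\sum_ju_j^{-d-1}<\infty.\tag{3.9}$$

We claim that no $\theta$ satisfying (3.7) and (3.9) is exceptional. Let $\bar\mu=\theta$, and put
$$l_j=\big\lfloor\min\{j,(u_j/3K)^{1/\gamma}\}\big\rfloor.$$
By (3.9), $\sum_je^{-l_j}<\infty$, so a.s. $G_j(l_j)$ holds for all large $j$. Given $m$ with $j_m\le j$, take $k=\max\{l_j,k_{m,j}\}$. By (3.6), (3.8) and the definition of $l_j$, for large $j$ and uniformly in $m$,
$$k\le2^{j-3},\qquad\operatorname{dist}(\theta,S_m)\ge3K(k2^{-j})^\gamma.$$
On $G_j(l_j)$ we then have $\operatorname{dist}(Y_{j,k},S_m)\ge2K(k2^{-j})^\gamma$, so no $m$ passes. This proves the claim.

(c) Let $\theta\notin A$ satisfy $\theta\in\bigcup_m\overline{S_m}$ or $\Lambda(\theta)=0$, with $0<\theta<1$ in model (I). By (3.4), this covers almost all of $W\setminus A$. We show that $\theta$ is exceptional.

There is a sequence of triples $(m,n,a)$, with $n\ge n_m$ and $a\in S_m$, along which
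$$n\to\infty,\qquad\lambda_m/n\to0,\qquad|a-\theta|=o\big((\lambda_m/n)^\gamma\big).$$
Indeed, if $\theta\in\overline{S_m}$ we keep $m$ fixed, and otherwise we take $n=n_m$ along a subsequence.

In model (I), let $\mu$ be Bernoulli with mean $\theta$, and compare it with the Bernoulli law of mean $a$. By (3.1) and the Cauchy–Schwarz inequality,
$$P_\mu(\psi_n=0)^2\le\delta_m\Big(1+\frac{(a-\theta)^2}{a(1-a)}\Big)^n\le\delta_m^{1-o(1)}.$$

In model (II), let $\mu$ be the point mass at $\theta$, and let $\epsilon=\lambda_m/4n$. Let $\nu$ give mass $1-\epsilon$ to $\theta$ and mass $\epsilon$ to $\theta+(a-\theta)/\epsilon$. Its mean is $a$, and its $p$th central moment is at most $2(|a-\theta|/\epsilon^\gamma)^p\to0$. Eventually, therefore,
$$\delta_m\ge P_\nu(\psi_n=0)\ge(1-\epsilon)^nP_\mu(\psi_n=0)\ge\delta_m^{1/2}P_\mu(\psi_n=0).$$

In both models $P_\mu(\psi_n=1)\ge1-2^{-1/2}-o(1)$ along the sequence. Hence infinitely many mistakes occur with probability at least $1-2^{-1/2}$. □

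**Remarks.** (1) Under the assumption of Kulkarni and Zeitouni, take for $S_m$ their $m$th set, any $\delta_m\le\frac12$, and $n_m=\lceil\lambda_m/\varepsilon(m)\rceil$. Then $r_m\le\sqrt{\varepsilon(m)}$, and $W\setminus A$ is null by the Borel–Cantelli lemma. This recovers their conclusion. At a fixed level, $O(1/\varepsilon(m))$ observations suffice for the $m$th set.

(2) The radii $r_m$ are those of estimation at a single sample size. The iterated logarithm that can be needed at an individual law (Remark 2 of Section 2) does not enter the almost everywhere criterion.

## 4. Countable hypothesis testing with deadlines

We return to Cover's problem, in model (I) with $A=\mathbb Q\cap[0,1]$. Fix $0<\delta\le\frac12$ and positive integers $T(q)\to\infty$. List the elements $a_1,a_2,\ldots$ of $A$ in order of nondecreasing reduced denominator $q_m$. Take
$$S_m=\{a_m\},\qquad n_m=T(q_m),\qquad\delta_m=\delta.$$
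Requirement (3.1) now says that a mean with denominator $q$ must be declared rational at all times from $T(q)$ on, with probability at least $1-\delta$.

Following the least index device of Cover (1973) and Kulkarni and Zeitouni (1991), we let the rule of Section 3 also name a value. It names $a_m$, where $m$ is the least index that passes. Below, $\varphi$ is Euler's function and $\mathcal H^s$ is $s$-dimensional Hausdorff outer measure.

**Theorem 3.** *Consider laws on $[0,1]$, with $0<\delta\le\frac12$, $T(q)\to\infty$ and $0<s\le1$.*

(a) *If $\sum_q\varphi(q)T(q)^{-s/2}<\infty$, the exceptional set of the rule has $\mathcal H^s$-measure zero.*

(b) *If this series diverges, the exceptional set of every rule satisfying (3.1) has $\mathcal H^s$-measure equal to $\mathcal H^s([0,1])$.*

(c) *For every rational mean, the rule a.s. names the right value eventually. If $T$ is nondecreasing and $\sum_q\varphi(q)T(q)^{-1/2}<\infty$, then for all large $m$ and every law with mean $a_m$, it names $a_m$ at all times $n\ge T(q_m)$ with probability at least $1-\delta$.*

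**Proof.** (a) Let $E$ be the Borel set of irrational $\theta\in[0,1]$ for which
$$\sum_m\min\{1,r_m^2|\theta-a_m|^{-2}\}=\infty.$$
An irrational $\theta\notin E$ has $\sum_mr_m^2|\theta-a_m|^{-2}<\infty$, and so satisfies (3.7). It also satisfies (3.9), since
$$\sum_ju_j^{-2}\le\sum_m\sum_{j\ge j_m}\frac{2^{-j}}{|\theta-a_m|^2}\le C\sum_m\frac{r_m^2}{|\theta-a_m|^2}.$$
By the claim in the proof of Theorem 2(b), every exceptional point lies in $E$.

Suppose that $\mathcal H^s(E)>0$. Frostman's lemma (Mattila, 1995, Theorem 8.8) gives a probability measure $\omega$ on $E$ that assigns mass at most $Cr^s$ to every interval of radius $r$. Then
$$\int\min\{1,r_m^2|\theta-a_m|^{-2}\}\,d\omega(\theta)\le C\sum_{i\ge0}4^{-i}(2^{i+1}r_m)^s\le Cr_m^s.$$
By hypothesis $\sum_mr_m^s<\infty$. The series defining $E$ thus converges $\omega$-almost everywhere, a contradiction.

(b) We use the Duffin–Schaeffer theorem of Koukoulopoulos and Maynard (2020), in the Hausdorff measure form which follows from Beresnevich and Velani (2006, Theorem 1). It states that if $\chi(q)>0$ and $\sum_q\varphi(q)\chi(q)^s=\infty$, then the set of $\theta\in[0,1]$ with $|\theta-i/q|<\chi(q)$ for infinitely many reduced fractions $i/q$ has $\mathcal H^s$-measure $\mathcal H^s([0,1])$.

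Choose $\chi(q)=o(T(q)^{-1/2})$ so that the series still diverges. Every irrational point of the resulting set has $\Lambda(\theta)=0$. It is therefore exceptional, by the proof of Theorem 2(c).

(c) Let $\bar\mu=a_m$. By (3.6), at all large stages $j$ an index $l$ with $j_l\le j$ passes if and only if $|\bar x_{2^j}-a_l|\le\rho_{l,j}$. Almost surely $m$ eventually passes, by (3.5), and each $l<m$ eventually fails, by the strong law. This proves the first claim.

For the second, note that $\sum_{Q/2<q\le Q}\varphi(q)$ is of order $Q^2$. Monotonicity and convergence thus give $T(q)/q^4\to\infty$. Let $l<m$ and $j\ge j_m$, so that $j\ge j_l$ as well. With constants depending on $\delta$, we have $k_{l,j}\le C2^{(j-j_l)/2}$, and hence
$$\rho_{m,j}\le\rho_{l,j}\le C2^{-(j+j_l)/4}\le C\big(T(q_m)T(q_l)\big)^{-1/4}<\frac1{2q_mq_l}.$$
The last inequality holds for large $m$, uniformly in $l$, because $qT(q)^{-1/4}$ is bounded and tends to zero. As $|a_m-a_l|\ge1/(q_mq_l)$, the indices $m$ and $l$ cannot both pass at stage $j$. By (3.5), $m$ passes at every stage $j\ge j_m$ with probability at least $1-\delta$. □

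**Remarks.** (1) If $T(q)$ is of order $q^4(\log q)^b$, a Lebesgue null exceptional set is possible exactly when $b>2$. For comparison, the construction of Kulkarni and Zeitouni, applied to the sets of fractions with denominator at most $2^m$, gives sample sizes of order $q^4(\log q)^4\log\log q$.

(2) If $T(q)=\lceil q^t\rceil$ with $t>0$, the least possible Hausdorff dimension of the exceptional set is $\min\{1,4/t\}$. It is attained by the rule above, which does not depend on $s$.
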